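# A converse theorem for stochastic dissipativity of Markovian switching systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for economic model predictive control (EMPC) of Markovian switching systems start from strict stochastic dissipativity. We prove that this property follows from optimality. Consider a smooth nonlinear system with compact constraints, and an operating regime which is interior to the constraints and depends continuously on the past modes. Suppose that the linearization is mean square (MS) stabilizable and controllable along suitable mode paths. Suppose also that the regime can be approached, along at least one scenario, from every point of some invariant neighborhood. Then the regime is optimal on average with a quadratic margin if and only if the system is strictly stochastically dissipative, and the storage function can be chosen polynomial in the state. We derive an exponentially MS stabilizing EMPC scheme, and we show that neither MS stabilizability nor the invariant neighborhood can be dropped from the converse.

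## 1. Introduction

### 1.1 Background and motivation

Dissipativity in the sense of Willems (1972) underlies the theory of EMPC. It makes steady state operation optimal, and its strict form yields stability (Angeli et al., 2012). For deterministic systems little is lost by assuming it. Müller et al. (2015a) proved that it is necessary for optimal steady state operation under a controllability condition. Strict versions are due to Müller et al. (2015b) and Grüne and Müller (2016). Their storage functions need not be smooth, whereas numerical methods search among polynomials (Pirkelmann et al., 2019).

Sopasakis et al. (2016) introduced stochastic dissipativity for Markovian switching systems, building on Patrinos et al. (2014). They proved that it gives MS stability of EMPC when the modes share an optimal steady state. Their linearization-based design needs MS stabilizability and, in addition, a small terminal set which is uniformly positive invariant (UPI), that is, invariant for every successor mode. For mode-dependent steady states they obtained an upper bound on the average cost.

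Later work considers dissipativity with respect to a stationary distribution or process (Gros and Zanon, 2022; Schießl et al., 2025, 2026). The pathwise form has been established for linear-quadratic problems (Schießl et al., 2023), and history-dependent supporting prices are classical in convex models (Arkin and Evstigneev, 1987). We know of no converse theorem for pathwise strict dissipativity in constrained nonconvex problems.

Rare events are the main obstacle. An MS stabilizing law may let an unlikely mode sequence amplify an arbitrarily small deviation until it meets the constraints; see Trodden and Li (2026) for related failures of stochastic MPC. The analysis therefore cannot be confined to a small neighborhood of the steady state.

### 1.2 Contributions

We work with twice continuously differentiable data, compact constraints and an interior regime. The regime is either a common steady state or a continuous function of the mode history. Strictness always means a quadratic margin in the state and the input.

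The main result is Theorem 12. Under MS stabilizability, path controllability and recoverability (Assumptions 5–7), strict optimality is equivalent to strict stochastic dissipativity, and a polynomial storage function exists. No convexity or constraint qualification is needed. To our knowledge, the existence of an exact polynomial storage function is new even for a single mode.

Under the same assumptions, EMPC with a quadratic terminal cost and a long enough horizon stabilizes a strictly optimal regime, without a small UPI terminal set (Theorem 14). If the regime is a common steady state whose Riccati feedback is stable under all admissible switching, dissipativity survives all small perturbations of the data (Theorem 15). This gives open sets of nonconvex problems with mode-dependent steady states on which EMPC attains the optimal average cost exactly.

Finally, we examine the assumptions. Stabilizability in a moment below two does not suffice for a polynomial storage function (Proposition 16). For a common steady state, positive transition probabilities and almost every MS stabilizable linearization, recoverability can be omitted exactly when the linearization is stabilizable under arbitrary switching. This is also exactly when small UPI terminal sets exist (Theorem 19).

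Several ingredients are known. Approximate storage functions come from duality with invariant measures (see Tobasco et al., 2018). The quadratic argument in Lemma 11 follows Willems (1971). Theorem 14 uses the gradient correction of Zanon and Faulwasser (2018) and relaxed dynamic programming (Grüne and Rantzer, 2008). Gluing a local smooth subsolution to a global one has an analogue in weak KAM theory (Bernard, 2007).

### 1.3 Notation and mathematical preliminaries

We write $z=(x,u)\in\mathbb R^n\times\mathbb R^m$, with $m\ge1$, and $\mathcal B_r$ for the closed Euclidean ball of radius $r$. Constants $C>0$ and $\rho\in(0,1)$ may change from line to line and do not depend on the initial condition.

The modes $\theta_k\in\mathcal N=\{1,\dots,\nu\}$ form a Markov chain with transition matrix $P=(p_{ij})$, whose least positive entry is $\underline p$. A mode sequence is *admissible* if all its transitions have positive probability. Given an initial condition, a *policy* assigns an input to each node of the tree of admissible sequences. It is *feasible* if the constraints hold at every node. A node at depth $k$ has probability at least $\underline p^k$, so for $d>0$
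$$\|z_k\|^d\le \underline p^{-k}\,\mathbb E\|z_k\|^d .\tag{1}$$

## 2. Optimal Operation and Stochastic Dissipativity

### 2.1 System dynamics

We study the system
$$x_{k+1}=f(z_k,\theta_k),\qquad z_k\in Y_{\theta_k},\tag{2}$$
with stage cost $\ell(z,\theta)$. Both $x_k$ and $\theta_k$ are known at time $k$.

Two settings are treated together.

- **(S)** The space $\Omega$ is $\mathcal N$, and the successor of $\omega$ by mode $j$ is $\omega j:=j$.
- **(H)** The space $\Omega$ is the set of admissible histories $\omega=(\dots,\theta_{-1},\theta_0)$ with the product topology, and $\omega j$ is obtained by appending $j$.

In both settings $\Omega$ is compact. We write $\theta(\omega)$ for the current mode.

**Definition 1 (Regime).** A *regime* is a continuous map $z^s=(x^s,u^s)$ on $\Omega$ such that $x^s(\omega j)=f(z^s(\omega),\theta(\omega))$ for all admissible $j$.

A common steady state is a regime in (S). The rule $x_{k+1}=x_s^{\mathrm{bet}(\theta_k)}$ of Sopasakis et al. (2016), which moves between mode-dependent steady states, is a regime in (H).

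**Assumption 2 (Well-posedness).** The functions $f$ and $\ell$ are $C^2$ in $z$, the sets $Y_i$ are compact and $P$ is irreducible. A regime is given with $z^s(\omega)\in\operatorname{int}Y_{\theta(\omega)}$ for all $\omega$.

This assumption is always in force. From now on $z$ denotes the deviation from the regime, and we put
$$f(z,\omega):=f(z^s(\omega)+z,\theta(\omega))-f(z^s(\omega),\theta(\omega)).$$
We define $\ell(z,\omega)$ in the same way, and set $Y(\omega):=Y_{\theta(\omega)}-z^s(\omega)$.

The set $Y=\{(z,\omega):z\in Y(\omega)\}$ is compact and contains $\mathcal B_r\times\Omega$ for some $r>0$. On $Y$ we have $\|f\|+|\ell|\le C\|z\|$. Let $D$ be a closed ball about the origin containing $x$ and $f(z,\omega)$ for all $(z,\omega)\in Y$.

For a function $g$ of $(x,\omega)$ define
$$\bar g(x,\omega):=\sum_j p_{\theta(\omega)j}\,g(x,\omega j),\qquad \mathcal Lg(z,\omega):=\bar g(f(z,\omega),\omega)-g(x,\omega),$$
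where the sum runs over admissible $j$. If $g$ is bounded on $D\times\Omega$, every feasible policy and every stopping time $\sigma$ of finite mean satisfy
$$\mathbb E\sum_{k<\sigma}\mathcal Lg(z_k,\omega_k)=\mathbb E\,g(x_\sigma,\omega_\sigma)-g(x_0,\omega_0).\tag{3}$$

### 2.2 Strict optimality and dissipativity

A probability measure $\mu$ on $Y$ is a *stationary law* if $\int\mathcal Lg\,d\mu=0$ for all continuous $g$. These are the one-time distributions of feasible stationary operation under causal, possibly randomized, control. Put
$$s_\gamma(z,\omega):=\ell(z,\omega)-\gamma\|z\|^2 .$$

**Definition 3 (Strict optimality).** The regime is *strictly optimal* with margin $\gamma>0$ if $\int s_\gamma\,d\mu\ge0$ for every stationary law $\mu$.

Thus any other stationary operation loses at least $\gamma$ times its mean square distance from the regime.

**Definition 4 (Strict stochastic dissipativity).** The system is *strictly stochastically dissipative* with margin $\gamma>0$ if a lower semicontinuous function $\lambda:\mathbb R^n\times\Omega\to\mathbb R$ satisfies $\mathcal L\lambda\le s_\gamma$ on $Y$.

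In (S) this is the notion of Sopasakis et al. (2016) with their quadratic lower bound, except that our margin also involves the input.

The linearization is $x^+=F(\omega)z=A(\omega)x+B(\omega)u$.

**Assumption 5 (MS stabilizability).** There are a gain $K(\omega)$ and a positive definite quadratic form $U(\cdot,\omega)$, both continuous in $\omega$, such that $\bar U((A+BK)x,\omega)\le\rho\,U(x,\omega)$.

In (S) this is ordinary MS stabilizability (Costa et al., 2005).

**Assumption 6 (Path controllability).** There is an $L$ such that each $\omega\in\Omega$ is the endpoint of an admissible path $\omega_{-L},\dots,\omega_0=\omega$ along which the reachability matrix of the linearization has rank $n$.

In (S) with positive $P$, one controllable mode suffices. In (H) the path ending at $\omega$ is unique, so the condition concerns every path of length $L$.

By compactness and the implicit function theorem, any small $x$ can be steered along such a path to any small $x'$, with
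$$\|z_k\|\le C(\|x\|+\|x'\|).\tag{4}$$

Given $X\subset\mathbb R^n\times\Omega$, call an input *safe* at $(x,\omega)$ if $z\in Y(\omega)$ and $(f(z,\omega),\omega j)\in X$ for all admissible $j$.

**Assumption 7 (Recoverability).** There is a compact set $X\supset\mathcal B_r\times\Omega$, with $r>0$, such that

1. every point of $X$ has a safe input;
2. for each $\varepsilon>0$ there is an $M$ such that, from every point of $X$, safe inputs lead into $\mathcal B_\varepsilon$ along at least one admissible mode sequence of length at most $M$.

The set $X$ may be the whole operating region or only a part of it. Nothing is assumed about feasible states outside $X$. With a single mode, Assumption 7 follows from Assumption 5.

### 2.3 Excursions

We prepare the converse theorem with four lemmas. The first transfers optimality from stationary laws to finite trajectories.

**Lemma 8.** *Let the regime be strictly optimal with margin $\gamma$. For each $\eta>0$ there is a $C_\eta$ such that every feasible policy and every stopping time $\sigma$ of finite mean satisfy*
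$$\mathbb E\sum_{k<\sigma}s_\gamma(z_k,\omega_k)\ge-\eta\,\mathbb E\sigma-C_\eta .\tag{5}$$

*Proof.* Suppose that no function $s_\gamma+\eta+\mathcal Lg$, with $g$ continuous, is positive on $Y$. Separate this affine space from the open cone of positive continuous functions. We obtain a probability measure $\mu$ with $\int(s_\gamma+\eta+\mathcal Lg)\,d\mu\le0$ for all $g$. Then $\mu$ is stationary and $\int s_\gamma\,d\mu\le-\eta$, a contradiction. So a suitable $g$ exists, and (3) gives (5). ∎

An *excursion* is a feasible policy together with a stopping time $\tau$ of finite mean such that $z_k=0$ for all $k\ge\tau$.

**Lemma 9 (Recovery).** *Under Assumptions 5 and 7, from every point of $X$ there is a policy with safe inputs such that*
$$\mathbb E\|z_k\|^2\le C\rho^k\|x_0\|^2 .\tag{6}$$
*If Assumption 6 also holds, this policy can be chosen to be an excursion with $\mathbb E\tau\le C$.*

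*Proof.* Take $b>0$ so small that on $\{U<b\}$ the input $Kx$ is safe and contracts the expectation of $U$ by a factor $\rho<1$. On $X$, the function $\hat U=\min\{U,b\}$ is bounded above and below by positive multiples of $\|x\|^2$.

The *basic law* applies $Kx$ if $U<b$, and any safe input otherwise. It makes $\hat U$ a supermartingale.

Choose $M$ from Assumption 7 so that $\{U\le b/2\}$ can be reached, and divide time into blocks of length $M$.

- If a block starts with $U<b$, use the basic law. Over the block, the expectation of $\hat U$ contracts by the factor $\rho$.
- Otherwise, follow the plan of Assumption 7 until it ends or the modes depart from it, and then use the basic law. At the end of the block $\mathbb E\hat U\le(1-\underline p^M/2)\,b$.

Within a block, $\mathbb E\|z_k\|^2$ is at most $C$ times the initial value of $\hat U$. This proves (6).

Now let Assumption 6 hold. From each $\omega$ starts a path of at most $L+\nu$ steps which ends with one of the controllable paths. Define an *attempt*, lasting $L+\nu$ steps, as follows. If $\|x\|\le r'$, steer to zero along that path using (4), and apply zero inputs at all other nodes. These inputs are safe when $r'$ is small. If $\|x\|>r'$, apply any safe inputs. In both cases $\|z_k\|\le C\|x\|$ during the attempt.

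Alternate attempts with $T$ steps of the first policy, and stay at zero once it is reached. For large $T$, each cycle halves $\mathbb E\|x\|^2$. It also ends at zero with probability at least $\underline p^{L+\nu}/2$, whatever its starting point in $X$. ∎

To *recover* will mean to apply this excursion.

Next we remove the linear part of the cost. Define $q$ by
$$q(\omega)^\top x=\mathbb E\sum_{k\ge0}\nabla\ell(0,\omega_k)^\top z_k ,\tag{7}$$
along the linearization with $u_k=K(\omega_k)x_k$, started at $(x,\omega)$. The series converges uniformly, so $q$ is continuous.

**For the rest of Section 2 we replace $\ell$ by $\ell+\mathcal L(q^\top x)$.** This does not affect strict optimality, and it changes storage functions only by a linear term. By (7), the differential of the new cost at zero vanishes when $u=Kx$. Hence, for some vector $a(\omega)$,
$$\ell(z,\omega)=a(\omega)^\top(u-K(\omega)x)+O(\|z\|^2).\tag{8}$$

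Let $v_\gamma(x,\omega)$ be the infimum of $\mathbb E\sum_k s_\gamma(z_k,\omega_k)$ over all excursions from $(x,\omega)$. It is $+\infty$ if there are none. The function $v_\gamma$ is nonincreasing in $\gamma$.

**Lemma 10.** *Let Assumptions 5–7 hold and let the regime be strictly optimal with margin $\gamma$. Then $a=0$, and $|v_\gamma(x,\omega)|\le C\|x\|^2$ for small $x$.*

*Proof.* *Step 1: no excursion from $x=0$ has negative cost.* Suppose that one from $(0,\omega)$ does. We claim that there are a nonempty open set $O\subset\Omega$ and a $c>0$ with the following property. From each $(0,\omega')$, $\omega'\in O$, some excursion has cost at most $-c$ and mean duration at most $C$.

In (S) take $O=\{\omega\}$. In (H), let $\omega_{-L},\dots,\omega_0=\omega$ be the path ending at $\omega$. Let $O$ consist of the histories which share their last $M$ symbols with $\omega_{-L}$. Below, $o(1)$ refers to $M\to\infty$.

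Start at $(0,\omega')$ with $\omega'\in O$. With probability at least $\underline p^L$ the next $L$ modes follow the path, and they lead to a history $\omega_0'$. By (4) we can steer along them to the deviation $x^s(\omega)-x^s(\omega_0')=o(1)$. If the modes depart from the path, we recover at cost $o(1)$.

If they do not, the physical state is now exactly $x^s(\omega)$. We copy the physical inputs of the given excursion until its time $\tau$, and then recover. The copy is feasible because the physical trajectories coincide. By uniform continuity, the deviations and the stage costs differ by $o(1)$ at each step. The total error is $o(1)(1+\mathbb E\tau)$, which proves the claim for large $M$.

Now wait at zero until the chain enters $O$, run the excursion, and repeat. The mean waiting times are bounded because $P$ is irreducible. After $l$ rounds the cost is at most $-lc$ and the mean duration is at most $lC$. For small $\eta$ and large $l$ this contradicts (5).

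*Step 2: $a=0$.* From $(0,\omega)$ apply $u_0=-t\,a(\omega)$, use the gain $K$ until time $T$, and recover. By (6) and (8), for fixed $T$ and $t\downarrow0$ the cost is at most
$$-t\|a(\omega)\|^2+Ct\rho^{T}+O(t^2),$$
where $C$ and $\rho$ do not depend on $T$. By Step 1 this is nonnegative. Divide by $t$, let $t\downarrow0$, and then let $T\to\infty$.

*Step 3: the bounds.* We now have $|s_\gamma|\le C\|z\|^2$, so (6) gives $v_\gamma\le C\|x\|^2$ on $X$.

For the lower bound, start at $(0,\omega_{-L})$ and steer to $(x,\omega)$ by (4), recovering if the modes depart from the path. On arrival, continue with any excursion from $(x,\omega)$. Arrival has probability at least $\underline p^L$, and all the other costs are $O(\|x\|^2)$. By Step 1, that excursion costs at least $-C\|x\|^2$. ∎

### 2.4 A local storage function

A quadratic storage function near the regime is not enough for our purpose. It must also lie below the cost of all excursions, including those which leave the neighborhood.

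**Lemma 11.** *Under the hypotheses of Lemma 10, let $0<\gamma_2<\gamma$. There are an $r>0$ and a quadratic form $R(\cdot,\omega)$, continuous in $\omega$, such that*
$$s_{\gamma_2}+\mathcal LR\ge0\quad(\|z\|\le r),\qquad R\le v_{\gamma_2}\quad(\|x\|\le r).\tag{9}$$

*Proof.* *Construction.* For $0<\beta\le\gamma$ let $h_\beta$ be the quadratic Taylor term of $s_\beta$. Let $R_\beta(x,\omega)$ be the infimum of $\mathbb E\sum_kh_\beta$ over trajectories of the linearization whose *energy* $\mathcal E:=\mathbb E\sum_k\|z_k\|^2$ is finite. Assumption 5 gives $R_\beta\le C\|x\|^2$.

Take one such trajectory. Apply its first $T$ inputs, multiplied by $t$, to the nonlinear system started at $tx$, and then recover. Lemma 10 gives, as $t\downarrow0$,
$$-C\|x\|^2\le\mathbb E\sum_{k<T}h_\gamma+C\,\mathbb E\|x_T\|^2 .$$
Letting $T\to\infty$ shows $R_\beta\ge R_\gamma\ge-C\|x\|^2$.

The trajectories of finite energy form a vector space on which the cost is a quadratic form. Taking infima in the parallelogram identity shows that $R_\beta$ satisfies that identity too. Being locally bounded, it is a quadratic form.

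Fix $\gamma_1\in(\gamma_2,\gamma)$ and put $R=R_{\gamma_1}$. Concatenation of trajectories gives $h_{\gamma_1}(z,\omega)+\bar R(Fz,\omega)\ge R(x,\omega)$. Hence, uniformly in $\omega$,
$$s_{\gamma_1}+\mathcal LR\ge-o(\|z\|^2).\tag{10}$$
This proves the first part of (9).

*Continuity.* For every trajectory and every integer $J\ge1$, there is a time $T<J$ such that, using (1),
$$\mathbb E\|x_T\|^2\le\mathcal E/J,\qquad \|z_k\|^2\le\underline p^{-J}\mathcal E\quad(k\le T).\tag{11}$$

Let $\|x\|=1$. A nearly optimal trajectory for $R(x,\omega)$ has $\mathcal E\le C$, because its cost is at least $R_\gamma+(\gamma-\gamma_1)\mathcal E$. Its cost from time $T$ on is at least $-C/J$.

Use its first $T$ inputs from a history $\omega'$ close to $\omega$, and continue with the gain $K$. This gives $R(x,\omega')\le R(x,\omega)+C/J+o(1)$, where for fixed $J$ the last term tends to zero uniformly as the histories approach each other. By symmetry, $R$ is continuous.

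*Comparison.* Take an excursion from a small $x$, with energy $\mathcal E$. Its $s_{\gamma_2}$-cost is at least $-C\|x\|^2+(\gamma-\gamma_2)\mathcal E$. This is at least $R(x,\omega)$ unless $\mathcal E\le C'\|x\|^2$, for a fixed $C'$.

In the remaining case, (11) keeps every node up to time $T$ close to zero. Use (10) before $T$, and Lemma 10 from $T$ on. The $s_{\gamma_1}$-cost is then at least
$$R(x,\omega)-\big(C/J+o(1)\big)\mathcal E,$$
where $o(1)$ refers to $x\to0$ with $J$ fixed. Choose $J$ large and then $\|x\|$ small, so that the bracket is at most $\gamma_1-\gamma_2$. The $s_{\gamma_2}$-cost is then at least $R(x,\omega)$. ∎

### 2.5 The converse theorem

**Theorem 12 (Converse theorem).** *Under Assumptions 2 and 5–7 the following are equivalent.*

1. *The regime is strictly optimal.*
2. *The system is strictly stochastically dissipative.*
3. *It is strictly stochastically dissipative with a storage function which is a polynomial in $x$, has coefficients continuous in $\omega$, and vanishes at $x=0$.*

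*If statement 1 holds with margin $\gamma$, then statement 3 holds with every margin in $(0,\gamma)$.*

*Proof.* Clearly 3 implies 2.

Suppose that 2 holds. The function $\lambda_c=\min\{\lambda,c\}$ is bounded and Borel on $D\times\Omega$. It satisfies $\mathcal L\lambda_c\le s_\gamma$ where $\lambda\le c$, and $\mathcal L\lambda_c\le0$ elsewhere. Under a stationary law the current and the next state have the same distribution, so $\int_{\{\lambda\le c\}}s_\gamma\,d\mu\ge0$. Letting $c\to\infty$ gives 1.

Now suppose that 1 holds. Fix $0<\gamma_3<\gamma_2<\gamma$, write $s=s_{\gamma_3}$, and take $R$ and $r$ from Lemma 11.

*Step 1: a continuous minorant.* Until an excursion first enters $\mathcal B_r$, we have $s_{\gamma_2}\ge s_\gamma+(\gamma-\gamma_2)r^2$. By (5) and (9), $v_{\gamma_2}$ is therefore bounded below. So for large $c$ the function
$$\varphi:=R-c\max\{0,\|x\|-r/2\}$$
satisfies $\varphi\le v_{\gamma_2}$ on $D\times\Omega$. By (9), there is an $r_1>0$ such that
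$$s+\mathcal L\varphi\ge0\qquad(\|z\|\le r_1).\tag{12}$$

*Step 2: penalized value iteration.* On $D\times\Omega$ let $W_0=\varphi$ and
$$W_{k+1}(x,\omega)=\max\Big\{\varphi(x,\omega),\ \min_{z'=(x',u)\in Y(\omega)}\big[k\|x-x'\|+s(z',\omega)+\bar W_k(f(z',\omega),\omega)\big]\Big\}.\tag{13}$$
The sets $Y(\omega)$ are continuous translates of fixed compact sets, so each $W_k$ is continuous. By induction the sequence is nondecreasing and $W_k(0,\omega)=0$. Let $W_\infty$ be its limit, which may be infinite.

If $W_\infty(x,\omega)$ is finite, the minimizers in (13) satisfy $x'\to x$. Passing to a convergent subsequence and using monotonicity, we find $z=(x,u)\in Y(\omega)$ with
$$W_\infty(x,\omega)\ge s(z,\omega)+\bar W_\infty(f(z,\omega),\omega).\tag{14}$$

*Step 3: $W_\infty\ge v_{\gamma_3}$.* Start at a point where $W_\infty$ is finite, and choose inputs according to (14). For every bounded stopping time $\sigma$,
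$$W_\infty(x,\omega)\ge\mathbb E\Big[\sum_{k<\sigma}s(z_k,\omega_k)+\varphi(x_\sigma,\omega_\sigma)\Big].\tag{15}$$

Let $\tau_\varepsilon$ be the entrance time into $\mathcal B_\varepsilon$. Before this time $s\ge s_\gamma+2\eta$, where $2\eta=(\gamma-\gamma_3)\varepsilon^2$. For $\sigma=\min\{\tau_\varepsilon,T\}$, inequality (5) bounds the right side of (15) below by $\eta\,\mathbb E\sigma-C_\eta-C$. Hence $\mathbb E\tau_\varepsilon<\infty$, and (15) holds for $\sigma=\tau_\varepsilon$ by dominated convergence.

Recovering at time $\tau_\varepsilon$ yields an excursion of cost at most $W_\infty(x,\omega)+C\varepsilon^2$. Let $\varepsilon\downarrow0$.

*Step 4: gluing.* Concatenation gives $s_{\gamma_2}+\bar v_{\gamma_2}\circ f\ge v_{\gamma_2}$ on $Y$. With Steps 1 and 3, this yields
$$s+\bar W_\infty\circ f\ge\varphi+(\gamma_2-\gamma_3)\|z\|^2 .$$
The set $Y\cap\{\|z\|\ge r_1\}$ is compact, and the $W_k$ are continuous and nondecreasing. So there are $k$ and $\delta>0$ such that on this set
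$$s+\bar W_k\circ f\ge\varphi+\delta .\tag{16}$$

Put $W=\max\{W_k,\varphi+\delta\}$. By (12) and (16), $s+\bar W\circ f\ge\varphi+\delta$ on all of $Y$. Taking $z'=z$ in (13) gives
$$W_k\le W_{k+1}\le\max\{\varphi,\ s+\bar W_k\circ f\}\le s+\bar W\circ f .$$
Therefore $s+\mathcal LW\ge0$ on $Y$. Since $W_k(0,\omega)=0$, we also have $W=R+\delta$ near $\{0\}\times\Omega$.

*Step 5: approximation.* The function $(W-\delta-R)/\|x\|^2$, extended by zero at $x=0$, is continuous on $D\times\Omega$. By the Stone–Weierstrass theorem it is within $\varepsilon$ of a polynomial $\pi$ in $x$ with continuous coefficients.

Put $\lambda=-R-\|x\|^2\pi$. Then $|\lambda+W-\delta|\le\varepsilon\|x\|^2$ on $D\times\Omega$, so $\mathcal L\lambda\le s+C\varepsilon\|z\|^2$ on $Y$. The margin $\gamma_3-C\varepsilon$ can be made arbitrarily close to $\gamma$. For the original cost, the storage function is $\lambda-q^\top x$. ∎

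For polynomial data, the theorem gives a finite certificate of optimality.

**Corollary 13.** *In (S), under Assumptions 2 and 5–7, let $f$ and $\ell$ be polynomials. Let $Y_i$ be defined by finitely many polynomial inequalities $g_{il}\ge0$ with $g_{il}(0)>0$, one of which has the form $c-\|z\|^2\ge0$. Then the steady state is strictly optimal if and only if there are $\gamma>0$, a polynomial $\lambda$ and sums of squares $\sigma_{il}$ such that*
$$s_\gamma(z,i)-\mathcal L\lambda(z,i)=\sigma_{i0}(z)+\sum_{l\ge1}\sigma_{il}(z)g_{il}(z),\qquad i\in\mathcal N .$$

*Proof.* The identity implies dissipativity. Conversely, take $\lambda$ from Theorem 12 and any $\gamma$ below its margin. The left side is nonnegative on $Y_i$. Its only zero there is the origin, where all constraints are inactive and its Hessian is positive definite. A polynomial with these properties has the stated representation when a ball constraint is present (Marshall, 2006). ∎

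For fixed degrees, this condition is a semidefinite program.

## 3. Stochastic Economic Model Predictive Control

### 3.1 Mean square stability

We return to the cost $\ell$ as it was before the rotation by $q$. With $q$ from (7), define
$$V_f(x,\omega):=q(\omega)^\top x+\kappa\|x\|^2 .$$
At $(x,\omega)\in X$ the controller minimizes
$$\mathbb E\Big[\sum_{k<N}\ell(z_k,\omega_k)+V_f(x_N,\omega_N)\Big]\tag{17}$$
over policies with safe inputs, and applies the first input. The storage function does not enter this problem, and $V_f$ need not satisfy a decrease condition.

**Theorem 14 (Stability and performance).** *Let Assumptions 2 and 5–7 hold and let the regime be strictly optimal. For every sufficiently large $\kappa$ and then every sufficiently large $N$, the controller (17) is recursively feasible on $X$ and its closed loop satisfies (6). Its average cost is almost surely that of the regime, which is the least possible expected average cost.*

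*Proof.* Assumption 7 gives recursive feasibility, and minimizers exist by compactness.

Take $\lambda$ from statement 3 of Theorem 12. The rotated cost $\tilde\ell=\ell-\mathcal L\lambda$ lies between $\gamma\|z\|^2$ and $C\|z\|^2$. Its gradient at zero vanishes, so (7) telescopes to $q=-\nabla\lambda(0,\cdot)$. For large $\kappa$, the function $V_f+\lambda$ thus lies between $\gamma\|x\|^2$ and $C\|x\|^2$ on $X$.

By (3), replacing $(\ell,V_f)$ by $(\tilde\ell,V_f+\lambda)$ does not change the minimizers. Let $V_N$ be the resulting optimal value. Lemma 9 gives a $c>\gamma$ such that
$$\gamma\|x\|^2\le V_N\le c\|x\|^2\qquad\text{for all }N\ge0 .$$

Along an optimal plan, the expected cost-to-go therefore contracts by the factor $1-\gamma/c$ at each step. Extending the plan by one step gives
$$V_{N+1}-V_N\le c\,\mathbb E\|x_N\|^2\le\varepsilon_N\|x\|^2,\qquad \varepsilon_N:=\frac{c^2}{\gamma}\Big(1-\frac\gamma c\Big)^N .$$

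In closed loop we obtain, for large $N$,
$$\mathcal LV_N\le-\tilde\ell+\varepsilon_{N-1}\|f\|^2\le-\tfrac\gamma2\|z\|^2 .$$
This proves (6). Hence $\sum_k|\ell(z_k,\omega_k)|$ is almost surely finite, so the closed loop has the average cost of the regime. By (5), no feasible policy has a smaller expected average cost. ∎

Assumption 6 was used only to obtain $\lambda$.

In (S), Assumptions 5 and 7 are necessary for any controller to satisfy (6) with safe inputs on a compact neighborhood $X$. Assumption 7 is immediate. For Assumption 5, divide the trajectories by $\|x_0\|$, let $x_0\to0$ along a ray, and use (1). The limits are trajectories of the linearization which satisfy (6).

### 3.2 Mode-dependent steady states

A typical perturbation destroys a common steady state. The smooth storage function of Theorem 12 lets us identify the regime which replaces it.

Consider a strictly optimal common steady state under Assumptions 5–7. Let $\tilde\ell=\ell-\mathcal L\lambda\ge\gamma\|z\|^2$ be as above, and let $H_i\succ0$ be its Hessian at zero. The coupled Riccati equations (Costa et al., 2005) give matrices $\Pi_i$, $K_i^\star$ and $D_i\succ0$ with
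$$H_i+F_i^\top\bar\Pi_iF_i-\operatorname{diag}(\Pi_i,0)=[-K_i^\star\ \ I]^\top D_i\,[-K_i^\star\ \ I].\tag{18}$$
Put $\Gamma_i=A_i+B_iK_i^\star$.

**Theorem 15 (Persistence).** *Suppose that all admissible products of $k$ matrices $\Gamma_i$ have norm at most $C\rho^k$. Let $(f',\ell')$ be within $\varepsilon$ of $(f,\ell)$ in the $C^2$ norm on a ball containing the sets $Y_i$. For small $\varepsilon$, the perturbed system has a regime in (H) of size $O(\varepsilon)$. It is strictly stochastically dissipative with respect to this regime, with a storage function as in statement 3 of Theorem 12.*

*Proof.* Let $\tilde\ell'=\ell'-\bar\lambda\circ f'+\lambda$, and let $\omega^-$ be the predecessor of $\omega$. We seek continuous functions $z(\omega)$ and $y(\omega)$ such that
$$x(\omega)=f'(z(\omega^-),\theta(\omega^-)),\qquad \nabla\tilde\ell'(z)+\partial_zf'(z)^\top\bar y-(y,0)=0 .\tag{19}$$

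For the unperturbed data, zero solves (19). We show that the derivative there is invertible on continuous functions. It gives the equations
$$x-(Fz)(\omega^-)=b_1,\qquad Hz+F^\top\bar y-(y,0)=b_2 .$$
Substitute $y=\Pi x+e$ and use (18). The second equation becomes
$$[-K^\star\ \ I]^\top D\,(u-K^\star x)+F^\top\bar e-(e,0)=b_2-F^\top\overline{\Pi b_1}.$$
Multiplying by $[I\ \ K^{\star\top}]$ determines $e-\Gamma^\top\bar e$, and hence $e$, by a Neumann series. The last $m$ rows then determine $u-K^\star x$. Finally the first equation determines $x-(\Gamma x)(\omega^-)$, and hence $x$, by another Neumann series. Both series converge uniformly by hypothesis.

The implicit function theorem now gives a solution $(z^s,y)=O(\varepsilon)$ of (19).

The function $\Phi(z,\omega)=\tilde\ell'+\bar y^\top f'-y^\top x$ is $C^2$-close to $\tilde\ell$, and its gradient vanishes at $z^s(\omega)$. On a fixed ball its Hessian is at least $\gamma I$. Outside that ball we use $\tilde\ell\ge\gamma\|z\|^2$. For small $\varepsilon$, both cases give
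$$\Phi(z,\omega)-\Phi(z^s(\omega),\omega)\ge\tfrac\gamma2\|z-z^s(\omega)\|^2,\qquad z\in Y_{\theta(\omega)} .$$
This is the dissipation inequality for the storage function $\lambda-y^\top x$, with its value at $x^s(\omega)$ subtracted. ∎

The uniform contraction given by $K^\star$ persists under the perturbation. So the new regime satisfies Assumptions 5 and 7 with a small set $X$, and the proof of Theorem 14 applies to it.

## 4. Uniform Invariance and the Role of the Assumptions

In this section we work in (S).

### 4.1 Moments below two

**Proposition 16.** *For every $d_0\in(0,2)$ there is a strictly stochastically dissipative system which satisfies Assumptions 2, 6 and 7, has a linearization that is exponentially stabilizable in the moment of order $d_0$, and admits no storage function with Lipschitz gradient near zero.*

*Proof.* Let the modes be independent, with probabilities $3/4$ and $1/4$. Take $x=(y,w)$, $Y_i=[-1,1]^3$ and
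$$f(z,1)=(w,u),\qquad f(z,2)=(\tanh2y,\ \tanh aw),\qquad \ell=-y^2+\kappa w^2+u^2,$$
where $a>2$ and $a^{d_0}<4$. The mode sequence $(1,1)$ gives Assumptions 6 and 7. With $u=0$, the moment of order $d_0$ of the linearization decays exponentially.

Choose $d<2$ with $a^d>4$, and put $W=c_1|w|^d-c_2|y|^d$. With $u=0$, the mean increment $\Delta(x)$ of $W$, averaged over the mode, satisfies
$$\Delta\ge c_2(1-2^{d-2})|y|^d+\Big[c_1\big(\tfrac14|\tanh aw|^d-|w|^d\big)-\tfrac34c_2|w|^d\Big].$$
Choose $c_2$ so that the first term is at least $2y^2$. Choose $c_1$ so that the bracket is nonnegative for small $w$. Then choose $\kappa$ so that the bracket is at least $-(\kappa-1)w^2$ on $[-1,1]$.

The function $s_1=-2y^2+(\kappa-1)w^2$ now satisfies $s_1+\Delta\ge0$. Put $\lambda(x,i)=-s_1(x)-W(f(x,0,i))$. Then $\bar\lambda\le-W$ on $[-1,1]^2$. Since $u=0$ minimizes $W\circ f$, we obtain $\mathcal L\lambda\le s_1$.

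On the other hand, start at $(y,0)$ and apply $u=0$. Write $g(y)=\tanh2y$, with iterates $g^k$. Every storage function must satisfy
$$\bar\lambda(y,0)-\bar\lambda(0,0)\ge\sum_{k\ge0}4^{-k}g^k(y)^2 .$$
The right side is even in $y$, and its ratio to $y^2$ tends to infinity as $y\to0$. So the second difference of $\bar\lambda$ at zero is not $O(y^2)$. ∎

### 4.2 Generic linearizations

Call the linearization *uniformly stabilizable* if, from every initial condition, some policy achieves $\|z_k\|\le C\rho^k\|x_0\|$ for all mode sequences. See Blanchini (1994) and Alves Lima et al. (2025) for this notion.

We show that when it fails, higher order terms almost never repair it. From here on $P$ has positive entries, and "almost every" refers to Lebesgue measure on the tuples $(A_i,B_i)_{i\in\mathcal N}$.

**Lemma 17.** *For almost every tuple, each subspace $S\ne\mathbb R^n$ with*
$$S=\bigcap_iA_i^{-1}(S+\operatorname{im}B_i)\tag{20}$$
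*has the following property: $B_iu\in S$ implies $u=0$.*

*Proof.* Put $k=\dim S$, $n'=n-k\ge1$ and
$$r_i=\operatorname{codim}(S+\operatorname{im}B_i),\qquad e_i=\dim B_i^{-1}S=m-n'+r_i .$$
Equation (20) gives $n'\le\sum_ir_i$.

For fixed $S$, the rank condition on $B_i$ has codimension $r_ie_i$. The condition $A_iS\subset S+\operatorname{im}B_i$ has codimension $kr_i$. The subspaces $S$ form a manifold of dimension $kn'$. So the tuples which admit such an $S$ lie in a semialgebraic set of codimension at least
$$\sum_i(r_ie_i+kr_i)-kn'\ge\sum_ir_ie_i .$$

Outside a null set, therefore, $r_ie_i=0$ for all $i$. Some $r_i$ is positive, and for this index $e_i=0$, so $n'>m$. Then every $r_i$ is positive and every $e_i$ is zero. ∎

The next lemma produces a function of Chetaev type, whose expectation increases whatever input is applied.

**Lemma 18.** *For almost every tuple which is not uniformly stabilizable, there are an integer $d\ge1$ and a continuous function $G(x,i)$, positively homogeneous of degree $d$ in $x$, such that*
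$$\bar G(F_iz,i)-G(x,i)\ge2\|z\|^d\qquad\text{for all }z,\ i .\tag{21}$$

*Proof.* For an integer $d\ge1$ and $t>0$, let $J_t^k(x,i)$ be the minimum of $\mathbb E\sum_{l<k}t^l\|z_l\|^d$ for the linearization. These functions are convex, continuous and homogeneous. By coercivity in $u$, their increasing limit $J_t$ satisfies
$$J_t(x,i)=\min_u\big[\|z\|^d+t\,\bar J_t(F_iz,i)\big].\tag{22}$$
Hence $S_d(t):=\{x:J_t(x,i)<\infty\text{ for all }i\}$ is a subspace which satisfies (20). It is nonincreasing in $t$.

We discard two more null sets by looking along the rays $(cA_i,B_i)$, $c>0$.

- The scaling replaces $S_d(t)$ by $S_d(tc^d)$, and $S_d$ has at most $n$ jumps. So for all but countably many $c$, every $S_d$ is constant near $t=1$.
- Suppose that $S_d(1)=\mathbb R^n$ for all $d$. By (1), for each $d$ some policy has $\|z_k\|\le C_d\,\underline p^{-k/d}\|x_0\|$. Then $(cA_i,B_i)$ is uniformly stabilizable for every $c<1$. So each ray has at most one point where all $S_d(1)$ equal $\mathbb R^n$ although uniform stabilizability fails.

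Both exceptional sets are Souslin sets, hence measurable, and they are null by Fubini's theorem. We may thus fix $d$ and $t<1$ such that $S:=S_d(1)=S_d(t)\ne\mathbb R^n$, and assume the conclusion of Lemma 17.

Suppose that no $G$ exists. Separation, as in Lemma 8, gives a probability measure $\mu$ on $\{\|z\|=1\}\times\mathcal N$ such that
$$\int\bar G(F_iz,i)\,d\mu=\int G(x,i)\,d\mu\tag{23}$$
for all continuous $G$ that are positively homogeneous of degree $d$. We use three test functions.

First take $G=J_t^k$, and call the common value in (23) $a_k$. Dynamic programming gives $a_{k+1}\le1+ta_k$, so the sequence is bounded. Hence $F_iz\in S$ almost everywhere.

Next take $G=\operatorname{dist}(\cdot,S)^d$. It follows that $x\in S$ almost everywhere.

By Lemma 17, only one input sends $x$ into $S$, so this input is the minimizer in (22) for $t=1$. Finally, take for $G$ the function $J_1$ composed with the orthogonal projection onto $S$. Then (23) gives $\int\|z\|^d\,d\mu=0$, a contradiction. ∎

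**Theorem 19 (Dichotomy).** *Let $P$ have positive entries. For almost every MS stabilizable tuple, and every $C^2$ system with a common steady state at zero and this linearization, the following are equivalent.*

1. *The linearization is uniformly stabilizable.*
2. *For every $r>0$, some family of neighborhoods of zero can be kept uniformly positive invariant with $\|z\|\le r$.*
3. *For all constraints and costs satisfying Assumption 2, strict optimality implies strict stochastic dissipativity.*

*Proof.* Suppose that 1 holds. Let $\mathsf n(x,i)$ be the infimum over policies of the worst-case value of $\sum_k\|z_k\|$ for the linearization. This is a norm in $x$. The first input of a nearly optimal policy satisfies
$$\max_j\mathsf n(F_iz,j)\le\mathsf n(x,i)-\|z\|/2 .$$
For small $x$, the same holds for $f$ with $\|z\|/4$ in place of $\|z\|/2$. Small sublevel sets of $\mathsf n$ therefore give statement 2 and Assumption 7. Almost every pair $(A_1,B_1)$ is controllable, so Assumption 6 holds. Theorem 12 gives statement 3.

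Now suppose that 1 fails. By Lemma 18 and homogeneity, there is an $r>0$ such that
$$\mathcal LG\ge\|z\|^d\qquad(\|z\|\le r).\tag{24}$$

Any trajectory which keeps $\|z_k\|\le r$ has $\sum_k\mathbb E\|z_k\|^d<\infty$. Then $\mathbb E\,G(x_k,\theta_k)\to0$, so $G(x_0,\theta_0)\le0$. But (21), with $x=0$ and $u\ne0$, shows that $G$ is positive on a ray. Statement 2 therefore fails.

To refute statement 3, take $Y_i=\mathcal B_r$ and $\ell(z,i)=a^\top(u-K_ix)$. Here $\|a\|=1$ and $K$ is the gain of Assumption 5. By (24), every stationary law is concentrated at $z=0$, so the steady state is strictly optimal.

Suppose that a storage function $\lambda$ exists. Then $\lambda(0,\cdot)$ is superharmonic for an irreducible finite chain, hence constant. We take it to be zero.

From $x_0=0$ apply $u_0=-ta$. Then use the gain $K$ until the exit time $\tau$ from a small fixed ball. The total cost is $-t$. From time one on, the stopped process $U(x_k,\theta_k)$ is a supermartingale which contracts in expectation before $\tau$. So $\tau$ is finite with probability $O(t^2)$, and otherwise $x_k\to0$ almost surely. Lower semicontinuity and Fatou's lemma give
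$$-t\ge\liminf_{T\to\infty}\mathbb E\,\lambda(x_{\tau\wedge T},\theta_{\tau\wedge T})\ge-Ct^2 .$$
This is false for small $t>0$. ∎

Both alternatives occur on open sets. Tuples with small matrices $A_i$ are uniformly stabilizable. For the other alternative, take $n=\nu=2$ and $m=1$. A generic tuple, after scaling the $A_i$, satisfies $\max_i\operatorname{dist}(A_ix,\operatorname{im}B_i)>2\|x\|$ for $x\ne0$, so it is not uniformly stabilizable. It is MS stabilizable when $(A_1,B_1)$ is controllable and all $p_{i1}$ are close to one.

## 5. Conclusions

For interior regimes which satisfy Assumptions 5–7, strict stochastic dissipativity is equivalent to optimality with a quadratic margin, and a polynomial storage function always exists (Theorem 12). This yields semidefinite certificates for polynomial data and an EMPC design without small terminal sets. For positive transition probabilities and almost every MS stabilizable linearization, such terminal sets exist only when the linearization is stabilizable under arbitrary switching (Theorem 19).

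We have not treated regimes which touch the constraints or depend only measurably on the past. We also leave open what replaces the regime of Theorem 15 when the Riccati feedback is only MS stable.

## References

- Alves Lima, T., Della Rossa, M., and Girard, A. (2025). Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759.
- Angeli, D., Amrit, R., and Rawlings, J.B. (2012). On average performance and stability of economic model predictive control. *IEEE Trans. Automat. Control*, 57(7).
- Arkin, V.I. and Evstigneev, I.V. (1987). *Stochastic Models of Control and Economic Dynamics*. Academic Press.
- Bernard, P. (2007). Smooth critical sub-solutions of the Hamilton–Jacobi equation. *Math. Res. Lett.*, 14(3).
- Blanchini, F. (1994). Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions. *IEEE Trans. Automat. Control*, 39(2).
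- Costa, O.L.V., Fragoso, M.D., and Marques, R.P. (2005). *Discrete-Time Markov Jump Linear Systems*. Springer.
- Gros, S. and Zanon, M. (2022). Economic MPC of Markov decision processes: Dissipativity in undiscounted infinite-horizon optimal control. *Automatica*, 146.
- Grüne, L. and Müller, M.A. (2016). On the relation between strict dissipativity and turnpike properties. *Systems Control Lett.*, 90.
- Grüne, L. and Rantzer, A. (2008). On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control*, 53(9).
- Marshall, M. (2006). Representations of non-negative polynomials having finitely many zeros. *Ann. Fac. Sci. Toulouse Math.*, 15(3).
- Müller, M.A., Angeli, D., and Allgöwer, F. (2015a). On necessity and robustness of dissipativity in economic model predictive control. *IEEE Trans. Automat. Control*, 60(6).
- Müller, M.A., Grüne, L., and Allgöwer, F. (2015b). On the role of dissipativity in economic model predictive control. *IFAC-PapersOnLine*, 48(23).
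- Patrinos, P., Sopasakis, P., Sarimveis, H., and Bemporad, A. (2014). Stochastic model predictive control for constrained discrete-time Markovian switching systems. *Automatica*, 50(10).
- Pirkelmann, S., Angeli, D., and Grüne, L. (2019). Approximate computation of storage functions for discrete-time systems using sum-of-squares techniques. *IFAC-PapersOnLine*, 52(16).
- Schießl, J., Ou, R., Faulwasser, T., Baumann, M.H., and Grüne, L. (2023). Pathwise turnpike and dissipativity results for discrete-time stochastic linear-quadratic optimal control problems. *Proc. IEEE CDC*.
- Schießl, J., Baumann, M.H., Faulwasser, T., and Grüne, L. (2025). On the relationship between stochastic turnpike and dissipativity notions. *IEEE Trans. Automat. Control*, 70.
- Schießl, J., Ou, R., Baumann, M.H., Faulwasser, T., and Grüne, L. (2026). Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183.
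- Sopasakis, P., Herceg, D., Patrinos, P., and Bemporad, A. (2016). Stochastic economic model predictive control for Markovian switching systems. arXiv preprint.
- Tobasco, I., Goluskin, D., and Doering, C.R. (2018). Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. *Phys. Lett. A*, 382(6).
- Trodden, P. and Li, X. (2026). When expectation fails: Stochastic MPC of linear systems with random input losses. arXiv:2606.13421.
- Willems, J.C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16(6).
- Willems, J.C. (1972). Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.*, 45.
- Zanon, M. and Faulwasser, T. (2018). Economic MPC without terminal constraints: Gradient-correcting end penalties enforce asymptotic stability. *J. Process Control*, 63.
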